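\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof-of}[1]{\noindent{\bf Proof of #1}\hspace*{1em}}{\qed\medskip}
\newenvironment{remark}{\noindent{\bf Remark}\hspace*{1em}}{\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Nearly Tight Conditional Hardness of Learning Abduction\\
under Partial Observability with Saturation Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Juba, Li and Miller learn $k$-DNF explanations from partial examples on $n$ attributes, with error $\tilde O(r\log\log n)$ times that of the best $r$-term explanation. We give a conditional lower bound that matches this up to a polylogarithmic factor. It holds even if the learner may return any formula or circuit, provided that provability is decided by saturation, as in witnessed evaluation, forward chaining and bounded-width resolution. If, for some $\theta>3/4$, 3SAT with $v$ clauses has no randomized $2^{O(v^\theta)}$-time algorithm, then every polynomial-time learner of this kind loses a factor $\Omega(r/\log^7 n)$, for $r$ up to $2^{(\log n)^\beta}$ with $\beta=\beta(\theta)>0$. Under the Hypergraph Dense versus Random conjecture, it loses a factor $n^{k/4-\gamma}$ for every $\gamma>0$ when the number of terms is unrestricted.
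\end{abstract}

\section{Introduction}
To perform {\em abduction} is to suggest what might account for a given event. In the {\em learning to abduce} task of Juba~\cite{juba16}, the event is a Boolean query $c$, and our knowledge of the world comes from random examples. We seek a condition $h$ with two properties:
\begin{compactenum}
\item {\em Plausibility:} $h$ holds on at least a $\mu$-fraction of the distribution.
\item {\em Entailment:} among the examples where $h$ holds, $c$ fails on at most an $\epsilon$-fraction.
\end{compactenum}
Juba, Li and Miller~\cite{jlm17} carried this task over to examples with missing values, where the question becomes whether $h$ can be {\em proved} from what was observed.

The known efficient algorithms all inflate the error. For $k$-DNFs on $n$ attributes, the algorithm of Zhang, Mathew and Juba~\cite{zmj17} multiplies it by $\tilde O(n^{k/2})$. The partial Red-Blue Set Cover algorithm of Chlamt\'a\v{c}, Makarychev and Vakilian~\cite{cmv23} improves this to $\tilde O(n^{k/3})$. When $r$ terms suffice, the covering algorithm of~\cite{jlm17} multiplies it by $\tilde O(r\log\log n)$ for constant $k$. This last factor arises from a union bound over the terms, which looks wasteful. One might hope to avoid it with a better algorithm, or with a richer language of explanations.

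We show that, for small $r$, neither helps by more than a polylogarithmic factor. We allow the learner to return any formula or circuit, and to invent auxiliary atoms and rules. We require that provability be decided by {\em saturation}, that is, by closing a polynomial-size collection of lines under inference rules. This covers witnessed evaluation, forward chaining and bounded-width resolution. It does not cover proof search by linear algebra or convex programming. Our assumption is a worst-case one: for some $\theta>3/4$, 3SAT with $v$ clauses has no randomized algorithm running in time $2^{O(v^\theta)}$.

Concretely, let $\log^7 n\le r\le 2^{(\log n)^\beta}$, where $\beta>0$ depends on $\theta$. Suppose that a disjunction of $r$ attributes has plausibility at least $1/4$ and error at most $(\log^7 n)/r$. Then no polynomial-time learner of this kind is guaranteed to find an explanation with inverse-polynomial plausibility and error noticeably below $1/2$ (Theorem~\ref{main}). Under the average-case Hypergraph Dense versus Random conjecture, the same conclusion holds when some $k$-DNF has constant plausibility and error $n^{-k/4+\gamma}$ (Theorem~\ref{dvr}).

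Partial observability is what allows us to treat such general explanations. A proof remains valid when more attributes are revealed, so provability is a monotone function of the observations. Under saturation, it is computed by a small monotone circuit. For three-valued evaluation this connection is familiar from hazard-free circuits~\cite{ikl19}. We then need two new results.
\begin{compactenum}
\item {\em Disjunctions control monotone circuits} (Theorem~\ref{compare}, which is unconditional). Suppose a random set satisfies every short disjunction at least as often as a product distribution does. Then a union of polylogarithmically many copies satisfies every polynomial-size monotone circuit essentially at least as often as the product distribution does.
\item {\em Minimum Union is nearly as hard as it can be in terms of $r$} (Claims~\ref{sparse} and~\ref{system}). Under the 3SAT assumption, and for $r$ in the range above, we cannot distinguish a system of fewer than $n$ sets in which some $r$ sets have a union of size $\mathrm{polylog}\,n$ from one in which any $j\le r$ sets have a union of size $j/\mathrm{polylog}\,n$.
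\end{compactenum}

Several earlier lower bounds are related. Juba~\cite{juba16} showed that abducing conjunctions is as hard as learning DNF. Agnostic learning of conjunctions is NP-hard with halfspace hypotheses~\cite{fgrw12}, and is hard to within small additive error with arbitrary hypotheses under an average-case assumption~\cite{ds16}. Cavalar, de Rezende, Gray and Santhanam~\cite{cdgs26} give worst-case reductions to learning monotone circuits. These works do not determine the dependence on $r$. For outputs that are disjunctions, the exponent $1/4$ follows from the reduction of Minimum Union to Red-Blue Set Cover in~\cite{cmv23}, together with the conjecture of Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{cdm17}.

Our first ingredient uses Razborov's approximation method~\cite{razborov85}, Rossman's robust sunflowers~\cite{rossman14}, and the maximal-core argument of~\cite{alwz21}. Its closest relative is the matching lower bound of Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov~\cite{cgrss25}, who prove a sunflower lemma for one particular non-product distribution. We handle every distribution with the hitting property above, using a coupling in the style of McDiarmid~\cite{mcdiarmid80}. Our second ingredient starts from Manurangsi's graph~\cite{man17} and samples its vertices, as in Chalermsook et al.~\cite{cck17}. They exclude bicliques, whereas we exclude all small graphs of large average degree. Manurangsi, Rubinstein and Schramm~\cite{mrs21} obtained graphs of this kind from a strong planted clique hypothesis, and also used their cliques as hyperedges.

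\section{Preliminaries}

Examples assign Boolean values to $n$ attributes. Logarithms are to base 2, and we identify a subset of $[m]$ with its indicator vector. A {\em monotone circuit} is built from inputs and constants using AND and OR gates of fan-in two. Its size is its number of gates.

\subsection{Partial Observability}
A {\em partial example} is a vector $\rho\in\{0,1,*\}^n$, in which $*$ marks a hidden value. It is obtained by drawing an example from a distribution $D$ and passing it through a masking process $M$. We write $M(D)$ for the resulting distribution. The {\em observations} $o(\rho)\in\{0,1\}^{2n}$ record, for each literal, whether $\rho$ sets it to true.

As in~\cite{juba13,jlm17}, $\phi|_\rho$ is the formula left after substituting the observed values into $\phi$ and simplifying. We say that $\phi$ is {\em witnessed} if this leaves a constant. It is {\em provable under $\rho$} if $\phi|_\rho$ can be derived from the restricted knowledge base $KB|_\rho$. Proof systems are assumed to be sound, and to prove every formula that is witnessed true.

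\subsection{Saturation}

\begin{definition}[Saturation]
A representation of explanations, together with its test of provability, {\em works by saturation} if from $KB$ and $h$ we can construct the following in polynomial time: a set of lines, including the $2n$ literals and a goal line, and a set of rules, each deriving one line from a set of lines. For every $\rho$, the explanation $h$ must be provable under $\rho$ exactly when the goal can be derived from the literals that $\rho$ sets to true.
\end{definition}

Forward chaining has this form, whatever auxiliary atoms and rules are supplied with $h$. So does witnessed evaluation of a circuit over $\{\wedge,\vee,\neg\}$: for each gate we use one line saying that it is witnessed true, and one saying that it is witnessed false.

Another example is resolution of constant width $w$, applied to a clausal form of $KB\wedge\neg h$ that may use extension variables. We add a new line for every clause of width at most $w$, and take the empty clause as the goal. The rules are the resolution steps among these clauses, together with one rule for each input clause $E$ and each subclause $E'$ of width at most $w$. This rule derives $E'$ from the observed negations of the literals in $E\setminus E'$. Every width-$w$ refutation of the restricted clauses yields such a derivation. Conversely, restricting a derivation by $\rho$ yields such a refutation.

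Finally, if each term of a DNF is tested by saturation, then the condition that some term is provable is also tested by saturation.

\begin{lemma}\label{circuit}
If explanations work by saturation, then we can construct in polynomial time a monotone circuit $C_h$ such that $C_h(o(\rho))=1$ exactly when $h$ is provable under $\rho$.
\end{lemma}
\begin{proof-of}{Lemma~\ref{circuit}}
A line is available after round $j+1$ if it was available after round $j$, or if all premises of one of its rules were. This is an OR of ANDs. The number of rounds needed is at most the number of lines.
\end{proof-of}

\subsection{Hardness Assumptions and Tools}

\begin{assumption}[Hardness of 3SAT]\label{sat}
There is a constant $\beta\in(0,1/16)$ such that no bounded-error randomized algorithm decides 3SAT with $v$ clauses in time $2^{O(v^{3/4+4\beta})}$.
\end{assumption}
This follows from the randomized form of the Almost-Exponential Time Hypothesis, stated in the 2026 revision of~\cite{man17}, which excludes time $2^{v^{1-\gamma}}$ for every $\gamma>0$. We do not use the Exponential Time Hypothesis, whose refutation is reported there.

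The next assumption is used only in Theorem~\ref{dvr}. It is a special case of Conjecture 1.5 of~\cite{cdm17}, stated for randomized algorithms.

\begin{assumption}[Hypergraph Dense versus Random]\label{dense}
For all constants $w\ge3$ and $\gamma\in(0,1/2)$, no randomized polynomial-time algorithm on $w$-uniform hypergraphs with $v$ vertices does both of the following with probability $1-o(1)$:
\begin{compactenum}
\item It rejects when each edge is present independently with probability $v^{2-w}$.
\item It accepts whenever some $\lceil\sqrt v\rceil$ vertices contain at least $v^{1-\gamma}$ edges.
\end{compactenum}
\end{assumption}

We use three published results. Write $\hom(F,G)$ for the number of homomorphisms from a graph $F$ to a graph $G$. The first result combines Dinur's PCP~\cite{dinur07} with Section 3 of~\cite{man17}. Its second item is Lemma 9 of that paper, summed over the $2^{4v}$ pairs in its Equation (1).

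\begin{lemma}[Dinur; Manurangsi]\label{man}
There are constants $\alpha_1,\alpha_2>0$ and a polynomial-time map from 3CNFs with $v_0$ clauses to equisatisfiable 3CNFs $\phi$ with $v\le v_0\,\mathrm{polylog}\,v_0$ variables, with the following property. For each integer $\ell$ with $\alpha_1v^{3/4}\le\ell\le v/2$, we can build in time $2^{O(\ell\log v)}$ a simple graph $G$ on $2^\ell\binom v\ell$ vertices such that:
\begin{compactenum}
\item If $\phi$ is satisfiable, then $G$ has a clique on $\binom v\ell$ vertices.
\item Otherwise, $\hom(K_{d,d},G)\le 2^{4v}\bigl(2^{-\alpha_2\ell^2/v}\binom v\ell\bigr)^{2d}$ for every $d\ge1$.
\end{compactenum}
\end{lemma}

\begin{lemma}[Galvin and Tetali~\cite{gt04}]\label{gt}
If $F$ is a $d$-regular bipartite graph with $j$ vertices on each side, then $\hom(F,G)\le\hom(K_{d,d},G)^{j/d}$ for every graph $G$.
\end{lemma}

\begin{lemma}[Pyber~\cite{pyber85}]\label{pyber}
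There is an absolute constant $\alpha_3$ such that every graph with $j\ge2$ vertices and at least $\alpha_3d^2j\log j$ edges has a nonempty $d$-regular subgraph.
\end{lemma}

We also use the usual tail bounds.
\begin{lemma}[Chernoff Bounds]\label{chernoff}
Let $N$ be a sum of independent Boolean random variables. Then $\Pr[N\le\E N/2]\le e^{-\E N/8}$, and $\Pr[N\ge R]\le2^{-R}$ whenever $R\ge6\,\E N$.
\end{lemma}

\section{Abduction with General Explanations}

We measure explanations as in~\cite{jlm17}. For $\rho$ drawn from $M(D)$, the {\em plausibility} of $h$ is $\Pr[h\text{ provable under }\rho]$. Its {\em error} is
\[
\Pr[\neg c\text{ provable under }\rho\mid h\text{ provable under }\rho].
\]
A $k$-DNF has terms of at most $k$ literals, and counts as provable when one of its terms is provable. An algorithm has {\em blow-up} $B$ if, on the promise that an explanation of error $\epsilon$ exists, it finds one of error at most $B\epsilon$. We will show that even the following modest goal is hard.

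\begin{definition}[Weak Abduction]\label{weak}
Let $k$ and $\mu$ be constants, and let $r$ and $\epsilon$ be functions of $n$. A {\em weak abduction algorithm for $(k,r,\mu,\epsilon)$} is a randomized polynomial-time algorithm that receives $KB$, a query $c$, and independent examples from $M(D)$. It returns an explanation $h$ in some representation that works by saturation. There must be a constant $a>0$ with the following property for all large $n$. Whenever some $k$-DNF with at most $r$ terms has plausibility at least $\mu$ and error at most $\epsilon$, with probability at least $2/3$:
\begin{compactenum}
\item $h$ has plausibility at least $n^{-a}$. {\em (Plausibility)}
\item $h$ has error at most $1/2-n^{-a}$. {\em (Weak Entailment)}
\end{compactenum}
\end{definition}

\subsection{Choice of Formulation}
The definition is generous to the learner. It may draw any polynomial number of examples, return an explanation of any polynomial size, and give up any polynomial factor in plausibility. In our instances, the explanation ``true'' already has error $1/2$. A learner of this kind with blow-up at most $1/(3\epsilon)$ is a weak abduction algorithm, so ruling out the latter bounds the blow-up from below.

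We also allow $h$ to mention the query attribute. In our instances the query is hidden whenever it holds, so this is of no help.

Our knowledge base will be empty. A term is then provable exactly when it is witnessed true, whatever the proof system. Thus, for the original task of~\cite{jlm17}, in which the output is a $k$-DNF, the lower bounds hold for {\em every} proof system. The saturation requirement matters only for richer outputs. For those, we make no claim about Polynomial Calculus, about proof search by convex programming, or about negation as failure.

\section{The Reduction from Minimum Union}

Let $A_1,\ldots,A_m$ be nonempty subsets of a finite set of points, and write $A_T=\bigcup_{i\in T}A_i$. We call this system
\begin{compactitem}
\item {\em $(r,u)$-concentrated} if $|A_S|\le u$ for some $S$ with $|S|=r$;
\item {\em $(r,b)$-expanding} if $|A_T|\ge|T|/b$ for every $T$ with $|T|\le r$.
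\end{compactitem}

We view the sets as attributes, and the points as hidden causes that switch attributes on when the query fails. When the query holds, the attributes are instead independent, each with probability $1/r$. In a concentrated system, some $r$ attributes share a few causes, so their disjunction is a good explanation. In an expanding system, no disjunction is a good explanation. The main step is to show that no small monotone circuit is one either.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Sets $A_1,\ldots,A_m$; positive integers $r,b,k,n$ with $b\le r$ and $km<n$; a learner with constant $a$}
\Output{Accept or Reject}
\Begin{
Put $L=\lceil(\log n)^{1.1}\rceil$ and $t=2880L^4$.\;
Use attributes $y$ and $x_{j,i}$ for $j\in[k]$, $i\in[m]$. Pad to $n$ attributes with ones that are always false.\;
{\bf To generate an example,} choose $y$ by a fair coin. Independently for each block $j\in[k]$:\;
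\quad if $y=0$, make each $x_{j,i}$ true independently with probability $1/r$;\;
\quad if $y=1$, mark each point independently with probability $1-(1-b/r)^t$, and make $x_{j,i}$ true exactly when $A_i$ has a marked point.\;
Then reveal the true attributes and hide the false ones.\;
\For{$n$ independent trials}{
1. Run the learner, within its time bound, with query $c=\neg y$ and empty $KB$. If it returns an explanation $h$, build $C_h$. Otherwise skip this trial.\;
2. Estimate $\Delta=\Pr[C_h=1\mid y=0]-\Pr[C_h=1\mid y=1]$ to within $n^{-2a}$, with failure probability $2^{-n}$.\;
\lIf{the estimate is at least $2n^{-2a}$}{\Return{Accept}}
}
\Return{Reject}
}
\caption{Union Test}\label{test}
\end{algorithm}

In these examples, $\neg c$ is provable exactly when $y=1$. Algorithm~\ref{test} therefore accepts when the learner finds an explanation that is noticeably better than the trivial one.

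\medskip
\begin{remark}
Some restriction on the test of provability is needed for this construction. Take $k=1$, and suppose the learner is handed an $(r,u)$-concentrated system. For nonnegative point weights $\omega$ of total at most $u$, let $\tau_\omega$ be the least weight of a fractional hitting set for the sets $A_i$ whose attributes are observed. This is monotone in the observations and concave in $\omega$. The marked points form a hitting set, so $\E[\tau_\omega\mid y=1]\le tub/r$. The indicator of $A_S$ achieves $\E[\min(1,\tau_\omega)\mid y=0]\ge1/2$, so concave maximization finds weights achieving $3/8$. The test $\tau_\omega\ge1/8$ then has plausibility at least $1/8$ and error at most $32tub/r$. It is evaluated by a linear program.
\end{remark}

\begin{theorem}[Dependence on the Number of Terms]\label{main}
Suppose that Assumption~\ref{sat} holds with constant $\beta$. Let $r=r(n)$ be a polynomial-time computable integer function with
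\[
\log^7n\le r\le2^{(\log n)^\beta}
\]
for all large $n$. Then for every $k\ge1$ there is no weak abduction algorithm for
\[
\bigl(k,\ r,\ 1/4,\ (\log^7n)/r\bigr),
\]
even when the knowledge base is empty and the query is a literal. In particular, no polynomial-time learner whose explanations work by saturation and have inverse-polynomial plausibility achieves blow-up $r/(3\log^7n)$.
\end{theorem}

\begin{theorem}[Dependence on the Number of Attributes]\label{dvr}
Suppose that Assumption~\ref{dense} holds. Then for all constants $k\ge1$ and $\gamma>0$ there is no weak abduction algorithm for $(k,\ n^k,\ 2^{-k-1},\ n^{-k/4+\gamma})$, even when the knowledge base is empty and the query is a literal.
\end{theorem}

\subsection{Proof of the Main Theorem}

\paragraph{Soundness.}
We begin by showing that Algorithm~\ref{test} rejects expanding systems. Call a random set $Z\subseteq[m]$ {\em $r$-hitting} if
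\[
\Pr[Z\cap T=\emptyset]\le e^{-|T|/r}\qquad\text{for every $T\subseteq[m]$ with }|T|\le r.
\]
No independence among the elements of $Z$ is assumed. Write $Z^{(t)}$ for the union of $t$ independent copies of $Z$.

\begin{theorem}[Disjunctions Control Monotone Circuits]\label{compare}
Let $L\ge2$, $m<2^L$ and $r\ge24L$ be integers. Let $Z\subseteq[m]$ be $r$-hitting, and let $Y=Z^{(t)}$ with $t=2880L^4$. Let $X$ contain each element of $[m]$ independently with probability $1/r$. Then every monotone circuit $C$ of size at most $2^L$ satisfies
\[
\Pr[C(X)=1]\le\Pr[C(Y)=1]+2^{-L}.
\]
\end{theorem}

We view a family $\F$ of sets as a DNF, so that $\F(Y)=1$ if $Y$ contains a member of $\F$. Let $X_\lambda$ contain each element independently with probability $1-e^{-\lambda}$. The union of independent copies of $X_\lambda$ and $X_{\lambda'}$ is distributed as $X_{\lambda+\lambda'}$. We first pass from disjunctions to narrow DNFs.

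\begin{claim}\label{narrow}
Let $Z$ be $r$-hitting, and let $q$ and $W$ be positive integers. If every member of $\F$ has size at most $W$, then
\[
\Pr[\F(Z^{(qW)})=1]\ge\Pr[\F(X_{q/r})=1]-We^{-q}.
\]
\end{claim}
\begin{proof-of}{Claim~\ref{narrow}}
Define $g(Y_1,\ldots,Y_W)=1$ if some member $\{i_1<\cdots<i_j\}$ of $\F$ has $i_1\in Y_1,\ldots,i_j\in Y_j$. Then
\[
g(Y,\ldots,Y)=\F(Y)\qquad\text{and}\qquad g(Y_1,\ldots,Y_W)\le\F(Y_1\cup\cdots\cup Y_W).
\]
Start with all of $Y_1,\ldots,Y_W$ equal to one copy of $X_{q/r}$. We change their joint distribution in two stages.

In the first stage, for each $i\in[m]$ in turn, replace the $W$ equal bits $[i\in Y_1],\ldots,[i\in Y_W]$ by independent bits with the same marginal. To analyze this step, fix the bits of all other elements. Each member of $\F$ uses $i$ in at most one position. Hence $g$ is now either constant or an OR of a nonempty subset of these $W$ bits. In both cases, making the bits independent does not decrease $\E g$. After this stage, the $Y_j$ are independent copies of $X_{q/r}$.

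In the second stage, for each $j$ in turn, replace $Y_j$ by an independent copy of $Z^{(q)}$. With the other arguments fixed, $g$ is either identically 1 or the indicator of $Y_j\cap T\ne\emptyset$ for some set $T$. Applying the hitting property to $T$, or to an $r$-element subset if $T$ is larger, gives
\[
\Pr[Z^{(q)}\cap T=\emptyset]\le e^{-q\min(|T|,r)/r}\le\Pr[X_{q/r}\cap T=\emptyset]+e^{-q}.
\]
So each replacement decreases $\E g$ by at most $e^{-q}$. At the end, $Y_1\cup\cdots\cup Y_W$ is distributed as $Z^{(qW)}$.
\end{proof-of}

The next claim is a robust sunflower lemma for product distributions. Stronger versions are known~\cite{alwz21}, but this one has a short proof. Write $\F_K=\{F\setminus K:K\subseteq F\in\F\}$.

\begin{claim}\label{sunflower}
Let $1\le j\le W$ and $r\ge4W$. Suppose $\F$ consists of more than $(r/2)^j$ sets of size $j$. Then there is a set $K$, contained in at least two members of $\F$, such that for every positive integer $J$,
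\[
\Pr[\F_K(X_{4WJ/r})=0]\le2^{-J/2}.
\]
\end{claim}
\begin{proof-of}{Claim~\ref{sunflower}}
Put $\kappa=r/2$. Choose $K$ maximal under inclusion subject to $|\F_K|\ge\kappa^{-|K|}|\F|$; the empty set satisfies this condition. Since $\F_K$ is nonempty, $|K|\le j$, and so $|\F_K|>\kappa^{j-|K|}\ge1$. By maximality, every set $T$ disjoint from $K$ lies in at most a $\kappa^{-|T|}$-fraction of the members of $\F_K$.

Let $N$ count the members of $\F_K$ contained in $X_{4W/r}$. Each element belongs to this random set with probability $\sigma=1-e^{-4W/r}\ge2W/r=W/\kappa$. For independent uniform members $F,F'$ of $\F_K$,
\[
\frac{\E[N^2]}{(\E N)^2}=\E\,\sigma^{-|F\cap F'|}
\le\E_F\sum_{T\subseteq F}\sigma^{-|T|}\Pr_{F'}[T\subseteq F']
\le\Bigl(1+\frac1{\sigma\kappa}\Bigr)^W\le e.
\]
By Cauchy--Schwarz, $\Pr[N>0]\ge1/e$. Since $X_{4WJ/r}$ is a union of $J$ independent copies, it contains no member with probability at most $(1-1/e)^J\le2^{-J/2}$.
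\end{proof-of}

\begin{proof-of}{Theorem~\ref{compare}}
Put $W=6L$, $J=20L^2$, $q=4WJ$ and $\eta=2^{-10L^2}$. Then $qW=t$, $r\ge4W$, and $We^{-q}\le\eta$. By Claim~\ref{narrow}, any family $\F_K$ supplied by Claim~\ref{sunflower} satisfies
\begin{equation}\label{pluck}
\Pr[\F_K(Y)=0]\le2\eta.
\end{equation}

We assign to every node of $C$ a family of sets of size at most $3L$. Input $i$ receives $\{\{i\}\}$, the constant 1 receives $\{\emptyset\}$, and the constant 0 receives the empty family. An OR gate receives the union of the families at its inputs. At an AND gate we take three steps:
\begin{compactenum}
\item Form all unions of one set from each input family. This computes the AND exactly, using sets of size at most $W$.
\item While there are more than $(r/2)^j$ sets of some size $j\ge1$, apply Claim~\ref{sunflower} to the sets of that size, and replace those containing $K$ by $K$.
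\item Delete all sets of size greater than $3L$.
\end{compactenum}
Every replacement in Step 2 reduces the number of sets. Hence there are at most $(m+1)^W\le2^{6L^2}$ replacements at each gate. The construction does not depend on $X$ or $Y$.

A replacement can only change the value of the family from 0 to 1. It does so on $Y$ only if $K\subseteq Y$ and $\F_K(Y)=0$, which has probability at most $2\eta$ by~\eqref{pluck}. Step 3 can only change the value from 1 to 0. It does so on $X$ with probability at most
\[
\sum_{j>3L}(r/2)^jr^{-j}\le2^{-3L}.
\]

Let $\F$ be the family at the output. If Step 3 never changes a value on $X$, then $\F(X)\ge C(X)$, by monotonicity and induction over the gates. Likewise, if Step 2 never changes a value on $Y$, then $\F(Y)\le C(Y)$. Also $1-e^{-q/r}\ge2W/r\ge1/r$, so $X$ can be coupled to be a subset of $X_{q/r}$. Using Claim~\ref{narrow} once more, we obtain
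\begin{align*}
\Pr[C(X)=1]&\le\Pr[\F(X_{q/r})=1]+2^L2^{-3L}\\
&\le\Pr[\F(Y)=1]+\eta+2^{-2L}\\
&\le\Pr[C(Y)=1]+2^L2^{6L^2}\cdot2\eta+\eta+2^{-2L}.
\end{align*}
Each of the three error terms is at most $2^{-2L}$, and $3\cdot2^{-2L}\le2^{-L}$ for $L\ge2$.
\end{proof-of}

\begin{claim}\label{sound}
Fix $k$ and a polynomial-time learner whose explanations work by saturation. If $r\ge24L$ and the system is $(r,b)$-expanding, then Algorithm~\ref{test} rejects with probability $1-o(1)$.
\end{claim}
\begin{proof-of}{Claim~\ref{sound}}
Mark each point independently with probability $b/r$, and let $Z$ consist of the indices $i$ for which $A_i$ has a marked point. For $|T|\le r$,
\[
\Pr[Z\cap T=\emptyset]=(1-b/r)^{|A_T|}\le e^{-|T|/r},
\]
so $Z$ is $r$-hitting. In the notation of Theorem~\ref{compare}, each block is distributed as $X$ when $y=0$, and as $Y=Z^{(t)}$ when $y=1$.

For large $n$, any circuit $C_h$ that we build has size $n^{O(1)}\le2^L$. Its inputs for negative literals and padding attributes are always 0, so fix them to 0. Fix its input for the literal $y$ to 1. This leaves its value unchanged when $y=1$, and can only increase it when $y=0$. Now change the $k$ blocks from $X$ to $Y$ one at a time. For every value of the other blocks, Theorem~\ref{compare} applies to the restricted circuit. It follows that $\Delta\le k2^{-L}<n^{-2a}$ for large $n$. Thus the algorithm rejects unless an estimate fails, which has probability at most $n2^{-n}$.
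\end{proof-of}

\paragraph{Completeness.}
We next show that a concentrated system provides a good explanation.

\begin{claim}\label{complete}
If the system is $(r,u)$-concentrated, then some $k$-DNF with $r^k$ terms has plausibility at least $2^{-k-1}$ and error at most $(2tub/r)^k$. If the learner is a weak abduction algorithm whose promise is met by this $k$-DNF, then Algorithm~\ref{test} accepts with probability $1-o(1)$.
\end{claim}
\begin{proof-of}{Claim~\ref{complete}}
Let $|S|=r$ and $|A_S|\le u$. Let $h^*$ be the expansion of $\bigwedge_{j\in[k]}\bigvee_{i\in S}x_{j,i}$ into a $k$-DNF. Since exactly the true attributes are revealed, some term of $h^*$ is provable exactly when $h^*$ is true. Given $y=0$, this has probability $(1-(1-1/r)^r)^k\ge2^{-k}$. Given $y=1$, it requires a marked point of $A_S$ in every block, which has probability at most $(tub/r)^k$. This gives the two bounds.

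Suppose the learner succeeds in some trial. Let $p_0$ and $p_1$ be the probabilities that its explanation is provable given $y=0$ and $y=1$, respectively. Then $(p_0+p_1)/2\ge n^{-a}$ and $p_1/(p_0+p_1)\le1/2-n^{-a}$. Therefore
\[
\Delta=(p_0+p_1)\Bigl(1-\frac{2p_1}{p_0+p_1}\Bigr)\ge4n^{-2a},
\]
and an accurate estimate leads to acceptance. The probability of rejection is at most $3^{-n}+n2^{-n}$.
\end{proof-of}

\paragraph{Hard set systems.}
It remains to reduce 3SAT to set systems in which both $u$ and $b$ are polylogarithmic in $n$. Let $\phi$ be the formula on $v$ variables from Lemma~\ref{man}. We may assume that $v$ exceeds any fixed constant, since otherwise we decide $\phi$ directly. Put
\[
\ell=\lceil v^{3/4+\beta}\rceil,\qquad s=2^{\lceil v^\beta\rceil},\qquad n=2^{\lceil v^{3/4+3\beta}\rceil},
\]
and let $G$ be the graph of Lemma~\ref{man}.

\begin{claim}\label{sparse}
Let $Q$ be an integer with $v\le Q\le s$. Form an induced subgraph $H$ of $G$ by keeping each vertex independently with probability $p=2Q/\binom v\ell$. With probability $1-o(1)$:
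\begin{compactenum}
\item If $\phi$ is satisfiable, then $H$ has a clique on $Q$ vertices.
\item Otherwise, every subgraph of $H$ with at most $s$ vertices has average degree at most $v$.
\end{compactenum}
\end{claim}
\begin{proof-of}{Claim~\ref{sparse}}
We have $p\le1$, since $\binom v\ell\ge2^\ell\ge2s$. In the satisfiable case, we expect to keep $2Q$ vertices of the large clique. The first item thus follows from Lemma~\ref{chernoff}.

Suppose $\phi$ is unsatisfiable. Put
\[
\Lambda=\alpha_2\ell^2/v=\Theta(v^{1/2+2\beta}),\qquad d=\lceil4v/\Lambda\rceil=\Theta(v^{1/2-2\beta}).
\]
Since $4v/d\le\Lambda$, Lemma~\ref{man} gives $\hom(K_{d,d},G)^{1/d}\le2^{-\Lambda}\binom v\ell^2$.

We count the $d$-regular bipartite subgraphs of $H$. There are at most $j^{dj}$ such graphs on two labeled sides of size $j$. By Lemma~\ref{gt}, each has at most $\bigl(2^{-\Lambda}\binom v\ell^2\bigr)^j$ injective homomorphisms into $G$. The image of each one is kept with probability $p^{2j}$. So the expected number of nonempty $d$-regular bipartite subgraphs of $H$ with at most $s$ vertices is at most
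\[
\sum_{1\le j\le s/2}\bigl(j^d\,2^{-\Lambda}\,4Q^2\bigr)^j\le\sum_{j\ge1}\bigl(4s^{d+2}2^{-\Lambda}\bigr)^j.
\]
This is $o(1)$, because $(d+2)\log s=O(v^{1/2-\beta})=o(\Lambda)$. Hence with probability $1-o(1)$ there is no such subgraph.

Now suppose a subgraph of $H$ on $j\le s$ vertices has average degree greater than $v$. A largest cut gives a bipartite subgraph on those vertices with more than $vj/4$ edges. Since $d^2\log s=O(v^{1-3\beta})$, this exceeds $\alpha_3d^2j\log j$ for large $v$. Lemma~\ref{pyber} then supplies one of the subgraphs that we just excluded.
\end{proof-of}

\begin{remark}
Taking $Q=s$ gives a gap of $(Q-1)/v=Q/\mathrm{polylog}\,Q$. So under Assumption~\ref{sat}, Densest $Q$-Subgraph has no polynomial-time $Q^{1-\gamma}$-approximation for any constant $\gamma>0$, even on graphs that contain a $Q$-clique.
\end{remark}

Let $r=r(n)$ and $w=\lceil\log r\rceil+2$. Since $\log r\le(\log n)^\beta$ and $3/4+3\beta<1$, we have $w=o(v^\beta)$. For large $v$ it follows that
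\begin{equation}\label{sizes}
w\le v,\qquad wr\le s,\qquad |V(G)|^w\le(2v)^{\ell w}<n.
\end{equation}
Build $H$ with $Q=2v$. List each $w$-vertex clique of $H$ independently with probability $1/\binom v{w-1}$. Let $A_1,\ldots,A_m$ be the vertex sets of the listed cliques. By~\eqref{sizes}, $m<n$.

\begin{claim}\label{system}
With probability $1-o(1)$, this system is $(r,2v)$-concentrated if $\phi$ is satisfiable, and is $(r,2\log n)$-expanding otherwise.
\end{claim}
\begin{proof-of}{Claim~\ref{system}}
Fix a graph $H$ for which the conclusion of Claim~\ref{sparse} holds. In the satisfiable case, take a clique on $2v$ vertices. The expected number of listed sets inside it is
\[
\binom{2v}w\Big/\binom v{w-1}\ge\binom{2v}{w-1}\Big/\binom v{w-1}\ge2^{w-1}\ge2r.
\]
By Lemma~\ref{chernoff}, at least $r$ of them are listed with probability at least $1-e^{-r/4}$.

In the unsatisfiable case, consider a set $U$ of $j$ vertices of $H$, with $1\le j\le s$. Every nonempty subgraph on vertices of $U$ has a vertex of degree at most $v$. We can therefore order $U$ so that each vertex has at most $v$ later neighbors. Counting cliques by their first vertex, $U$ contains at most $j\binom v{w-1}$ cliques of size $w$. So the expected number of listed sets inside $U$ is at most $j$. By Lemma~\ref{chernoff}, this number reaches $2j\log n$ with probability at most $n^{-2j}$.

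There are at most $n^j$ choices of $U$, and $\sum_{j\ge1}n^{-j}=o(1)$. Thus, with probability $1-o(1)$, every such $U$ contains fewer than $2|U|\log n$ listed sets. If $1\le|T|\le r$, then $|A_T|\le wr\le s$. Taking $U=A_T$ gives $|T|<2|A_T|\log n$, as required.
\end{proof-of}

Now suppose that the algorithm excluded by Theorem~\ref{main} exists. A disjunction of literals is a $k$-DNF for every $k\ge1$, so we may assume $k=1$. Run Algorithm~\ref{test} on our system with one block and $b=2\log n$. Since $r\ge\log^7n$, we have $b\le r$ and $r\ge24L$ for large $n$.

If $\phi$ is unsatisfiable, Claims~\ref{system} and~\ref{sound} show that we reject with probability $1-o(1)$. If $\phi$ is satisfiable, we apply Claim~\ref{complete} with $u=2v\le2(\log n)^{4/3}$. It provides a disjunction of $r$ attributes with plausibility at least $1/4$ and error at most
\[
\frac{2tub}r=\frac{O\bigl((\log n)^{4.4+4/3+1}\bigr)}r\le\frac{\log^7n}r.
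\]
The learner's promise is met, so we accept with probability $1-o(1)$.

\paragraph{Running time.}
By~\eqref{sizes}, we can build $G$ and enumerate the $w$-cliques of $H$ in time $n^{O(1)}$. Each example is generated in polynomial time, and by Hoeffding's inequality each estimate needs $O(n^{4a+1})$ examples. All coin biases are rational, and can be simulated with negligible error. For a 3CNF with $v_0$ clauses, the total time is therefore
\[
n^{O(1)}+v_0^{O(1)}=2^{O(v^{3/4+3\beta})}+v_0^{O(1)}\le2^{O(v_0^{3/4+4\beta})}.
\]
This contradicts Assumption~\ref{sat}, and proves Theorem~\ref{main}.\qed

\subsection{Proof of Theorem~\ref{dvr}}

We may assume $\gamma<1/4$. Put $\gamma'=\gamma/k$, and fix an integer $w\ge1+3/\gamma'$. We use a weak abduction algorithm to contradict Assumption~\ref{dense} for $w$ and $\gamma'$.

Given a $w$-uniform hypergraph on $v$ vertices, accept if it has more than $v^2$ edges. Otherwise, run Algorithm~\ref{test} on its edges with $k$ blocks and
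\[
n=kv^2+1,\qquad r=\lceil v^{1-\gamma'}\rceil,\qquad b=1.
\]
This takes polynomial time, and $r\ge24L$ for large $v$.

\paragraph{Soundness.}
The random hypergraph has at most $v^2/6$ edges in expectation. By Lemma~\ref{chernoff}, it has at most $v^2$ edges with probability $1-o(1)$. If it is not $(r,1)$-expanding, then for some $j$ with $1\le j\le r-1\le v^{1-\gamma'}$, some $j$ vertices contain at least $j$ edges. The probability of this is at most
\[
\sum_{j=1}^{r-1}v^j\binom{j^w}jv^{(2-w)j}
\le\sum_{j=1}^{r-1}\bigl(ev^2(j/v)^{w-1}\bigr)^j
\le\sum_{j\ge1}(e/v)^j=o(1).
\]
By Claim~\ref{sound}, we reject with probability $1-o(1)$.

\paragraph{Completeness.}
In the dense case, either we accept immediately, or we run Algorithm~\ref{test} on an $(r,\lceil\sqrt v\rceil)$-concentrated system. Claim~\ref{complete} then gives a $k$-DNF with $r^k\le n^k$ terms, plausibility at least $2^{-k-1}$, and error at most
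\[
\bigl(2t\lceil\sqrt v\rceil/r\bigr)^k=\tilde O(v^{-k/2+\gamma})=\tilde O(n^{-k/4+\gamma/2}).
\]
This is at most $n^{-k/4+\gamma}$ for large $n$. So we accept with probability $1-o(1)$, contradicting Assumption~\ref{dense}.\qed

\begin{thebibliography}{99}\small

\bibitem{alwz21} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. {\em Annals of Mathematics} 194(3), 2021.

\bibitem{cdgs26} B.~Cavalar, S.~F.~de Rezende, M.~Gray and R.~Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

\bibitem{cgrss25} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova and D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

\bibitem{cck17} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai and L.~Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In {\em FOCS}, 2017.

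\bibitem{cdm17} E.~Chlamt\'a\v{c}, M.~Dinitz and Y.~Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In {\em SODA}, 2017. arXiv:1611.07866.

\bibitem{cmv23} E.~Chlamt\'a\v{c}, Y.~Makarychev and A.~Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213, 2023.

\bibitem{ds16} A.~Daniely and S.~Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In {\em COLT}, 2016.

\bibitem{dinur07} I.~Dinur. The PCP theorem by gap amplification. {\em Journal of the ACM} 54(3), 2007.

\bibitem{fgrw12} V.~Feldman, V.~Guruswami, P.~Raghavendra and Y.~Wu. Agnostic learning of monomials by halfspaces is hard. {\em SIAM Journal on Computing} 41(6), 2012.

\bibitem{gt04} D.~Galvin and P.~Tetali. On weighted graph homomorphisms. In {\em Graphs, Morphisms and Statistical Physics}, DIMACS Series 63, 2004.

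\bibitem{ikl19} C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov and K.~Sreenivasaiah. On the complexity of hazard-free circuits. {\em Journal of the ACM} 66(4), 2019.

\bibitem{juba13} B.~Juba. Implicit learning of common sense for reasoning. In {\em IJCAI}, 2013.

\bibitem{juba16} B.~Juba. Learning abductive reasoning using random examples. In {\em AAAI}, 2016.

\bibitem{jlm17} B.~Juba, Z.~Li and E.~Miller. Learning abduction under partial observability. arXiv:1711.04438, 2017.

\bibitem{man17} P.~Manurangsi. Almost-polynomial ratio ETH-hardness of approximating Densest $k$-Subgraph. In {\em STOC}, 2017. Numbering follows the October 2026 revision, {\em Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph}, arXiv:1611.05991.

\bibitem{mrs21} P.~Manurangsi, A.~Rubinstein and T.~Schramm. The Strongish Planted Clique Hypothesis and its consequences. In {\em ITCS}, 2021. arXiv:2011.05555.

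\bibitem{mcdiarmid80} C.~McDiarmid. Clutter percolation and random graphs. {\em Mathematical Programming Study} 13, 1980.

\bibitem{pyber85} L.~Pyber. Regular subgraphs of dense graphs. {\em Combinatorica} 5(4), 1985.

\bibitem{razborov85} A.~Razborov. Lower bounds on the monotone complexity of some Boolean functions. {\em Doklady Akademii Nauk SSSR} 281(4), 1985.

\bibitem{rossman14} B.~Rossman. The monotone complexity of $k$-clique on random graphs. {\em SIAM Journal on Computing} 43(1), 2014.

\bibitem{zmj17} M.~Zhang, T.~Mathew and B.~Juba. An improved algorithm for learning to perform exception-tolerant abduction. In {\em AAAI}, 2017.

\end{thebibliography}
\end{document}
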